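\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Agents}{\mathcal{A}}
\newcommand{\Inter}{\mathcal{I}}

\begin{document}

\title[A Short Proof of Convergence under Confirmation Bias]
{A Short Proof of the Confirmation-Bias Convergence Theorem
for Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Alvim, Amorim, Knight, Quintero and
Valencia: in their model of confirmation bias, agents on a strongly connected
influence graph converge to a common belief, provided that some initial belief
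is neither $0$ nor $1$. The bias can reduce the weight of an edge to zero.
Earlier arguments therefore need two stages, one to make the weights positive
and one to derive consensus. We replace both by a linear inequality: under the
map $x\mapsto x(1-x)$, a biased update dominates half of an ordinary DeGroot
update. The proof uses one fixed matrix and one monotone sequence, and needs
neither compactness nor a positive lower bound on the bias factors. Under the
same hypotheses it gives a geometric rate whose ratio depends only on the
graph. We also deduce the same authors' necessary conditions for polarization
to persist.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Members of a social network revise their opinions by listening to one another,
and they tend to listen less to those with whom they disagree. This tendency is
called \emph{confirmation bias}. It is natural to ask whether it can keep a
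well-connected community \emph{polarized} forever.

Alvim, Amorim, Knight, Quintero and Valencia~\cite{AAKQV} answered this
question in a non-linear variant of DeGroot's model~\cite{DeG}. Beliefs lie in
$[0,1]$, and an agent with belief $x$ multiplies the weight of a neighbor with
belief $y$ by $1-|x-y|$. Their Confirmation-Bias Belief Convergence theorem
says that a strongly connected society tends to consensus unless it is
\emph{radical}, that is, unless every belief is $0$ or $1$. Their conditions
for persistent polarization are consequences of this theorem.

The theorem differs from the usual consensus results because the factor
$1-|x-y|$ can vanish. The proof in~\cite{AAKQV} deals with this in two stages.
One argument shows that after finitely many steps all factors are bounded away
from zero. Another derives consensus from such a bound. Later
work~\cite{AGKV,PRTV,PKRRV} offers other ways to carry out the second stage,
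but its results on biases assume that no disagreement is ignored completely, so
the first stage remains.

\subsubsection*{Our approach}
We follow the quantity $h(x)=x(1-x)$, which we call the \emph{doubt} in the
belief $x$. Let $\mu$ be the biased update and $T$ the constant matrix of the
unbiased one. We show that every belief configuration $B$ satisfies
\[
  h(\mu(B))\;\ge\;\tfrac12\,T\,h(B)
\]
in each coordinate. The update depends only on differences of beliefs, so we
may subtract the least belief before applying this inequality. On a strongly
connected graph this gives one estimate for the growth of the least belief. At
time $0$ the estimate identifies the radical exception, and as time tends to
infinity it gives consensus.

\subsubsection*{Main Contributions}
\begin{enumerate}
\item We prove the convergence theorem of~\cite{AAKQV} in full, for all
  strongly connected influence graphs and all initial configurations
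  (Theorem~\ref{thm:main}). The proof has one lemma, and the only theorem it
  quotes is that bounded monotone sequences converge.
\item For a fixed strongly connected graph and a non-radical start, the same
  estimate bounds the time to approximate consensus. The bound grows only
  logarithmically as the start approaches a radical configuration
  (Corollary~\ref{cor:rate}).
\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:example}
illustrates the difficulty. Section~\ref{sec:convergence} presents the lemma
and the theorem. Section~\ref{sec:polarization} recovers the consequences for
polarization. Section~\ref{sec:related} compares the proof with earlier ones,
and Section~\ref{sec:conclusion} concludes. The proofs are collected in
Appendix~\ref{sec:proofs}. The whole argument for the main theorem consists of
Section~\ref{sec:fixed} and Appendix~\ref{sec:main-proof}.

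\section{The Model}\label{sec:model}

The definitions in this section are those of~\cite{AAKQV}.

\subsection{Static Elements of the Model}
There is a finite set $\Agents$ of $n\ge1$ \emph{agents}. A \emph{belief
configuration} is a vector $B\in[0,1]^{\Agents}$, where $B_i$ measures how
strongly agent $i$ believes a given proposition. The configuration is
\emph{radical} if $B_i\in\{0,1\}$ for every $i$.

To measure polarization, fix a partition of $[0,1]$ into intervals
$I_0,\dots,I_{k-1}$, called \emph{bins}. Their endpoints other than $0$ and $1$
are the \emph{borderline} points. Let $y_a$ be the midpoint of $I_a$, and let
$\pi_a$ be the fraction of agents whose belief lies in $I_a$. The Esteban--Ray
\emph{polarization}~\cite{ER} of $B$ is
\[
  \rho(B)=K\sum_{a,b}\pi_a^{1+\alpha}\,\pi_b\,|y_a-y_b|,
\]
where $K>0$ and $\alpha\in(0,2)$ are constants. We only use the fact that
$\rho(B)=0$ when one bin contains all beliefs.

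\subsection{Dynamic Elements of the Model}
An \emph{influence graph} assigns to each ordered pair of agents a number
$\Inter_{j,i}\in[0,1]$, the influence of $j$ on $i$, with $\Inter_{i,i}=1$.
There is an edge from $j$ to $i$ when $\Inter_{j,i}>0$. We write
$\Agents_i=\{j\mid\Inter_{j,i}>0\}$, so that $i\in\Agents_i$. The graph is
\emph{strongly connected} if there is a directed path from each agent to each
other agent.

\begin{defi}[Confirmation-Bias Update]\label{def:update}
Starting from a configuration $B^0$, beliefs evolve by $B^{t+1}=\mu(B^t)$,
where
\begin{equation}\label{eq:update}
  \mu(B)_i=B_i+\frac1{|\Agents_i|}\sum_{j\in\Agents_i}
  \Inter_{j,i}\,\bigl(1-|B_j-B_i|\bigr)\,(B_j-B_i).
\end{equation}
The number $1-|B_j-B_i|$ is the \emph{bias factor} of $i$ towards $j$.
\end{defi}

All our statements refer to this update. Inequalities between vectors, scalar
functions applied to vectors, and subtraction of a scalar from a vector are
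understood coordinatewise.

\section{Running Example}\label{sec:example}

\begin{exa}[A Silenced Edge]\label{ex:cycle}
Take three agents on the cycle $0\to1\to2\to0$, with influence $1$ on each
edge. One evolution begins
\[
  B^0=\bigl(\tfrac12,\,0,\,1\bigr),\qquad
  B^1=\bigl(\tfrac58,\,\tfrac18,\,1\bigr),\qquad
  B^2=\bigl(\tfrac{95}{128},\,\tfrac14,\,\tfrac{121}{128}\bigr).
\]
At time $0$ the bias factor of Agent~2 towards Agent~1 is zero. If we count the
bias as part of the weights, the edge $1\to2$ is missing and the graph is no
longer strongly connected. The edge returns only after Agent~0 has passed some
doubt to Agent~1. Had we started from $(0,0,1)$, nobody would ever have moved.
\hfill$\lhd$
\end{exa}

The silenced agent in this example has no doubt to pass on. This suggests that
doubt may travel through the network as if no edge were ever silenced. The next
section shows that it does, up to a factor of $2$ per step.

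\section{Belief Convergence}\label{sec:convergence}

\subsection{Fixed Weights and Perceived Beliefs}\label{sec:fixed}
The \emph{DeGroot matrix} $T$ of the influence graph is given by
\[
  T_{i,j}=\frac{\Inter_{j,i}}{|\Agents_i|}\quad(j\ne i),
  \qquad T_{i,i}=1-\sum_{j\ne i}T_{i,j}.
\]
The last sum has $|\Agents_i|-1$ non-zero terms, each at most $1/|\Agents_i|$.
Hence $T$ is non-negative, its diagonal is positive, and its rows sum to $1$.

For $x,y\in[0,1]$ put
\begin{equation}\label{eq:q}
  q(x,y)\;=\;x+(1-|y-x|)(y-x)\;=\;y+(x-y)\,|x-y|.
\end{equation}
We think of $q(x,y)$ as the belief $y$ as \emph{perceived} by an agent who
believes $x$. The first expression shows that $q(x,y)$ lies between $x$ and
$y$, and it turns~\eqref{eq:update} into
\begin{equation}\label{eq:average}
  \mu(B)_i=\sum_j T_{i,j}\,q(B_i,B_j).
\end{equation}
In particular,
\begin{equation}\label{eq:range}
  \min_j B_j\;\le\;\mu(B)_i\;\le\;\max_j B_j .
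\end{equation}

\subsection{Convergence under Strongly Connected Influence}
The second expression in~\eqref{eq:q} shows that $q(x,y)$ is increasing in $x$.
To bound what any listener perceives, it is therefore enough to consider the
listeners with beliefs $0$ and $1$. This removes the listener from the problem
and leaves a linear inequality.

\begin{lem}[Propagation of Doubt]\label{lem:doubt}
Let $h(x)=x(1-x)$. For every influence graph and every configuration $B$,
\[
  h(\mu(B))\;\ge\;\tfrac12\,T\,h(B).
\]
\end{lem}

Now subtract the least belief from $B^t$ and apply the lemma $n$ times. In a
strongly connected graph, a fixed fraction of every agent's doubt reaches
whichever agent is lowest at time $t+n$, and so raises the least belief. The
least belief converges, so these rises tend to zero. This leads to the main
theorem.

\begin{thm}[Confirmation-Bias Belief Convergence, \cite{AAKQV}]\label{thm:main}
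Let $\Inter$ be strongly connected. If $B^0$ is not radical, there is $L>0$
such that $\lim_{t\to\infty}B^t_i=L$ for every $i\in\Agents$. If $B^0$ is
radical, then $B^t=B^0$ for all $t$.
\end{thm}

\subsection{Speed of Convergence}
The estimate that proves the theorem also controls the \emph{spread}
$w_t=\max_iB^t_i-\min_iB^t_i$.

\begin{cor}[Geometric Rate]\label{cor:rate}
Let $\Inter$ be strongly connected and $B^0$ not radical. Let $\kappa>0$ be the
least entry of the matrix power $(T/2)^n$, and let $\eta=\max_j h(B^0_j)>0$.
Then for every integer $s\ge0$,
\[
  w_{(s+1)n}\;\le\;\frac{1}{\kappa\eta\,(1+\kappa)^{s}}.
\]
\end{cor}

For a fixed graph, the spread is thus at most $\varepsilon\in(0,1)$ after
$O(\log(1/\varepsilon)+\log(1/\eta))$ steps. The second term is needed in
general. Take two agents with mutual influence $1$ and $B^0=(\delta,1-\delta)$,
where $\delta>0$ is small. Then $\eta=\delta(1-\delta)$ and $w_{t+1}=w_t^2$. So
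$w_t=(1-2\delta)^{2^t}\ge1-2^{t+1}\delta$, which exceeds $1/2$ for all
$t<\log_2(1/\delta)-2$.

\section{Conditions for Polarization}\label{sec:polarization}

For completeness we recover two consequences drawn in~\cite{AAKQV}. Their
derivations from Theorem~\ref{thm:main} follow that paper.

\subsection{Balanced Influence}
The graph $\Inter$ is \emph{balanced} if
$\sum_j\Inter_{i,j}=\sum_j\Inter_{j,i}$ for every $i$. It is \emph{weakly
connected} if it is connected when directions are ignored. Together these
properties imply strong connectivity, which leaves only four ways for
polarization to persist.

\begin{thm}[Conditions for Polarization, \cite{AAKQV}]\label{thm:polarization}
If $\rho(B^t)$ does not converge to $0$, then at least one of the following
holds:
\begin{enumerate}
\item $\Inter$ is not balanced;
\item $\Inter$ is not weakly connected;
\item $B^0$ is radical;
\item all beliefs converge to the same borderline point.
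\end{enumerate}
\end{thm}

\subsection{Reciprocal and Regular Influence}
The graph is \emph{reciprocal} if $\Inter_{i,j}=\Inter_{j,i}$ for all $i,j$,
and \emph{regular} if $|\Agents_i|$ does not depend on $i$. On a graph with
both properties the sum of the beliefs is conserved, and this identifies the
limit.

\begin{cor}[Consensus Value under Confirmation Bias, \cite{AAKQV}]
\label{cor:value}
If $\Inter$ is reciprocal, regular and weakly connected, and $B^0$ is not
radical, then every belief converges to $\frac1n\sum_jB^0_j$.
\end{cor}

\section{Related Work}\label{sec:related}

\subsection{Comparison to earlier proofs}

\subsubsection*{The original proof}
In~\cite{AAKQV}, Theorem~\ref{thm:main} is reached through twelve intermediate
statements. The main part assumes that the least initial bias factor
$\beta_{\min}$ is positive. It uses an induction along influence paths and a
second induction on the time after a path ends, and then shows by contradiction
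that the largest and least beliefs have the same limit. Its constant contains
the factor $\beta_{\min}^{\,n-1}$. When $\beta_{\min}=0$, a further induction
along paths (the proposition \emph{Influencing the Extremes}) is used to find a
later time from which the main part can be restarted.

The idea that one non-radical agent draws the others away from the extremes
comes from that proposition. Lemma~\ref{lem:doubt} gives the idea a linear form
with an absolute constant. In that form, after a translation, it also does the
work of the main part.

\subsubsection*{Compactness}
The shortest published argument we know for a closely related model is due to
Alvim, Gaspar da Silva, Knight and Valencia~\cite{AGKV}. They show that the
number of agents at an extreme value decreases, extract a convergent
subsequence of configurations, and use continuity to prove that its limit is a
consensus. Compactness also underlies the general theorems on averaging maps of
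Krause~\cite{Kra} and of Lorenz and Lorenz~\cite{LL}. These theorems give
consensus from every state in their domain, so they cannot apply
to~\eqref{eq:update} on all of $[0,1]^{\Agents}$ when $n\ge2$. Indeed, the
confirmation bias covered by the theorem of~\cite{AGKV} has the factor
$(1+\delta-|x-y|)/(1+\delta)$ with $\delta>0$. To obtain Theorem~\ref{thm:main}
in this way one must add the escape from the extremes. Our proof has no
separate escape stage, no counting of extreme agents, and no limit
configuration.

\subsubsection*{Products of stochastic matrices}
One may also regard~\eqref{eq:update} as averaging with time-dependent weights.
Once those weights are bounded below on the edges of a strongly connected
graph, and on the diagonal, consensus follows from classical
results~\cite{Mor,BHOT}. A self-contained proof along this route must establish
the escape, deduce a bound on the weights at all later times, and prove that
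products of the resulting matrices contract the spread. It passes through the
graph twice, once for the escape and once for the contraction. Ours passes
through it once, by taking a power of $T$.

Paz, Rocha, Tob\'on and Valencia~\cite{PRTV} use state-dependent matrices to
treat continuous bias factors that are positive whenever two agents disagree.
Paz, Knight, Ram\'irez, Rocha and Valencia~\cite{PKRRV} derive consensus under
confirmation bias with $\delta>0$ from weak ergodicity. They note that their
corollary does not cover the case $\delta=0$ studied here. The results
of~\cite{AGKV,PRTV,PKRRV} apply to many biases or schedules that we do not
consider.

\subsection{Other related work}
Using a monotone extreme value together with a positive power of a stochastic
matrix is the classical argument for linear consensus; see~\cite{DeG,BHOT}. The
matrix $T$ appears in~\cite{AAKQV} in connection with the unbiased update.
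Treating a bias as a distortion of what is heard, with the weights left fixed,
is the point of view of~\cite{AGKV}. Charron-Bost, F\"ugger and
Nowak~\cite{CFN} also reason about values instead of weights. Their \emph{safe}
algorithms keep each new value away from both ends of the range of received
values, by a fixed fraction of that range. Agent~2 in Example~\ref{ex:cycle}
shows that~\eqref{eq:update} is not safe in this sense. What we add is
Lemma~\ref{lem:doubt} and its application to translated configurations, which
to our knowledge have not appeared before.

\section{Conclusions and Future Work}\label{sec:conclusion}

Although the confirmation-bias update is non-linear, the doubt $x(1-x)$ obeys a
linear inequality governed by DeGroot's matrix. For strongly connected graphs,
this inequality explains both why non-radical societies reach consensus and why
radical ones are the only exception. Our constant $\kappa$ is at most $2^{-n}$,
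and we have not tried to optimize it. It would be interesting to determine how
the convergence time really depends on the graph.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The main theorem}\label{sec:main-proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubt} (Propagation of Doubt)]
Since $q(x,y)=y+(x-y)|x-y|$ is increasing in $x$,
\[
  h(y)=q(0,y)\;\le\;q(x,y)\;\le\;q(1,y)=1-h(y).
\]
By~\eqref{eq:average}, both $\mu(B)_i$ and $1-\mu(B)_i$ are therefore at least
$\sum_jT_{i,j}\,h(B_j)$. One of the two is at least $\frac12$, and their
product is $h(\mu(B)_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Belief Convergence)]
If $B^0$ is radical, every difference of beliefs is $0$ or $\pm1$, so every
summand in~\eqref{eq:update} vanishes. Suppose that $B^0$ is not radical.

By~\eqref{eq:range}, $m_t=\min_iB^t_i$ is non-decreasing, so it has a limit
$L\in[0,1]$. The least entry $\kappa$ of $(T/2)^n$ is positive, because a
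shortest path from any agent to any other can be padded with self-loops to
length $n$.

The sum in~\eqref{eq:update} depends only on differences of beliefs, so $n$
updates take the configuration $B^t-m_t$ to $B^{t+n}-m_t$. Using $x\ge h(x)$,
and then Lemma~\ref{lem:doubt} $n$ times, we get
\[
  B^{t+n}-m_t\;\ge\;h(B^{t+n}-m_t)\;\ge\;(T/2)^n\,h(B^t-m_t).
\]
Read this at an agent whose belief at time $t+n$ is least. For all $j$ and $t$
it gives
\begin{equation}\label{eq:key}
  L-m_t\;\ge\;m_{t+n}-m_t\;\ge\;\kappa\,(B^t_j-m_t)\,(1-B^t_j+m_t).
\end{equation}
If $L=0$, then $m_0=0$, and~\eqref{eq:key} at $t=0$ says that $B^0$ is radical.
Hence $L>0$. The last factor in~\eqref{eq:key} is at least $m_t$, so for
large $t$
\[
  0\;\le\;B^t_j-m_t\;\le\;\frac{L-m_t}{\kappa\,m_t}\;\longrightarrow\;0 .
\]
Thus $B^t_j\to L$ for every $j$.
\end{proof}

\subsection{The consequences}

\begin{proof}[Proof of Corollary~\ref{cor:rate} (Geometric Rate)]
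Applying Lemma~\ref{lem:doubt} $n$ times to $B^0$ gives $m_n\ge\kappa\eta$. So
$1-w_t\ge\kappa\eta$ for $t\ge n$. For these $t$ put $r_t=w_t/(1-w_t)$, and
note that $w_t\le r_t$ and $r_n\le1/(\kappa\eta)$.

In~\eqref{eq:key}, let $j$ be an agent whose belief at time $t$ is largest. The
largest belief does not increase, by~\eqref{eq:range}, so
$w_{t+n}\le w_t-\kappa w_t(1-w_t)$. Equivalently,
$1-w_{t+n}\ge(1-w_t)(1+\kappa w_t)$. Dividing the first inequality by the
second,
\[
  r_{t+n}\;\le\;r_t\Bigl(1-\frac{\kappa}{1+\kappa w_t}\Bigr)
  \;\le\;\frac{r_t}{1+\kappa}.
\]
Iterate this $s$ times, starting from $t=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polarization} (Conditions for
Polarization)]
Suppose that (1), (2) and (3) fail. Let $R$ consist of a given agent and all
agents reachable from it. Sum the balance equations over $i\in R$ and cancel
the edges inside $R$, to get
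\[
  \sum_{i\in R,\;j\notin R}\Inter_{i,j}=\sum_{i\in R,\;j\notin R}\Inter_{j,i}.
\]
No edge leaves $R$, so no edge enters it, and weak connectivity gives
$R=\Agents$. Thus $\Inter$ is strongly connected.

By Theorem~\ref{thm:main}, all beliefs converge to some $L>0$. The sequence
$1-B^t$ also obeys~\eqref{eq:update} and has a non-radical start, so $L<1$ as
well. If $L$ were not borderline, it would be interior to a bin. That bin would
contain all beliefs for large $t$, giving $\rho(B^t)=0$. Hence (4) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value} (Consensus Value)]
A reciprocal graph is balanced, so $\Inter$ is strongly connected, as in the
previous proof. By Theorem~\ref{thm:main}, the beliefs have a common limit $L$.
Sum~\eqref{eq:update} over $i$. By reciprocity and regularity, the terms
indexed by $(i,j)$ and $(j,i)$ cancel. So $\sum_iB^t_i$ is constant, and
$nL=\sum_iB^0_i$.
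\end{proof}

\end{document}
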